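# Over-The-Air Federated Learning With Receiver Memory Over Scalable Cell-free Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cell-free massive MIMO is an attractive platform for over-the-air federated learning (OTA-FL), since the clients can transmit without channel state information (CSI). However, fading gives the clients random weights, which turn data heterogeneity into aggregation error. We show that the server alone can remove this error from the leading term of the convergence rate, by remembering past rounds. For smooth strongly convex losses, and without assuming bounded gradients, we replace the convergence bound of Sifaou and Li by a finite-time bound with leading term arbitrarily close to $V/(\mu^2T)$, for an explicit channel constant $V$. With the best combiners, this constant is exactly minimax optimal over all servers under perfect CSI. Under imperfect CSI and with exact gradients, it is optimal within a factor of two for an even number of clients and small steps. When the clients outnumber the antennas, the usual memoryless receivers are worse by an unbounded factor.

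## I. Introduction

Much of the data used in machine learning is produced by wireless devices, and is too large or too sensitive to be collected. In federated learning (FL), these devices, called clients, train a common model and exchange only model updates with a central server (CS). In OTA-FL, they transmit at the same time, and the channel adds their updates.

This work concerns OTA-FL over the user-centric cell-free architecture of [2], in which each client is served by a few access points (APs). Sifaou and Li [1] proposed an implementation based on maximum ratio combining (MRC). Their Theorem 1 gives linear convergence to a neighborhood of the optimal model, and leaves three issues open. First, it assumes uniformly bounded gradients, which strong convexity on the whole space excludes. Second, with heterogeneous data and several local steps, the bound does not tend to zero for any step sizes. Third, it does not say how much of the error is due to the receiver. The study of other receivers is proposed in [1] as future work.

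The convergence of OTA-FL has received considerable attention. Rates of order $1/T$ are known when the transmitters equalize their channels [3], [4], and control variates have been added at the clients [5]. Blind transmitters with a multi-antenna server were analyzed in [6], [7], and [7] uses a single-round Cramér–Rao bound as a benchmark. Transceiver design has been studied for cell-free networks [8]–[10] and under imperfect CSI [11]. These designs combine each round separately. The receiver of [12] does use earlier rounds, through a Markov model of the aggregated update. Minimax lower bounds, up to constants, were obtained in [13] for a point-to-point Gaussian channel. Our work differs in two respects: the receiver tracks the individual updates without a statistical model for them, and we determine the best constant over entire training runs. To our knowledge, this constant was not known for blind multi-antenna OTA-FL.

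Our receiver adapts the stored gradients of SAGA [14] and FedVARP [15]. It is closest to JacSketch [16], with the channel acting as a noisy and partly unknown sketch, and it uses the damped memory update of DIANA [17]. The analysis borrows averaged local iterates from [18], [19] and a two-phase step size from [20]. The lower bounds apply the van Trees inequality [21] to local perturbations, in the spirit of [22].

The main contributions are the following:

- We propose a receiver with memory that leaves the clients, the CSI and the channel uses of [1] unchanged. Its convergence bound covers correlated fading, imperfect CSI and local steps, and tends to zero.
- We prove lower bounds for arbitrary adaptive and nonlinear servers. They match exactly under perfect CSI. They also match under imperfect CSI when the gradients are exact, the steps are small and the clients form statistically identical pairs.
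- We prove a separation from memoryless receivers, and show that a transient of the order of the number of clients per antenna is unavoidable.

Throughout, $^H$ and $^\dagger$ denote the conjugate transpose and the pseudo-inverse, and $\mathbf 1$ is the all-ones vector. We identify $\mathbb R^d$ with $\mathbb C^S$, where $d=2S$. For $\mathbf x_1,\dots,\mathbf x_N\in\mathbb C^S$, we write $\mathbf x^s=(x_1^s,\dots,x_N^s)^T$.

Section II describes the system, and Section III presents the receiver. Section IV states the convergence results, Section V evaluates them for a family of scalable networks, and Section VI concludes. The proofs are in the appendices.

## II. System Model

We recall the setting of [1], with datasets of equal size and one OFDM symbol per round.

### A. Federated learning

The $N$ clients seek the minimizer $\boldsymbol\theta^*$ of $F=\frac1N\sum_nF_n$. In round $t$, the CS broadcasts $\boldsymbol\theta(t)$. Client $n$ starts from $\boldsymbol\theta_0^n=\boldsymbol\theta(t)$ and takes $\tau$ stochastic gradient steps of size $\eta_t$, obtaining $\boldsymbol\theta_1^n,\dots,\boldsymbol\theta_\tau^n$. It sends $\alpha_t\Delta\boldsymbol\theta^n(t)$ over $S$ subcarriers, where $\Delta\boldsymbol\theta^n(t)=\boldsymbol\theta_\tau^n-\boldsymbol\theta(t)$. The power constraint is

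$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\alpha_t\Delta\boldsymbol\theta^n(t)\|^2\le P\quad\text{for all }n.\tag{1}$$

We put $\lambda_t=\eta_t\tau$ and $\mathbf u_n=-\Delta\boldsymbol\theta^n(t)/\lambda_t$, so that $\mathbf u_n$ is the average of the $\tau$ stochastic gradients.

### B. Cell-free massive MIMO

There are $L$ APs with $M$ antennas each. On a given subcarrier and round, the channel of client $n$ is $\mathbf h_n\sim\mathcal{CN}(\mathbf 0,\mathbf R_n)$, and $\mathbf H=[\mathbf h_1,\dots,\mathbf h_N]$. The thermal noise has variance $\sigma_z^2>0$. After division by $-\alpha_t\lambda_t$, the received signal is

$$\mathbf y^s=\mathbf H\mathbf u^s+\mathbf z,\qquad \mathbf z\sim\mathcal{CN}\Big(\mathbf 0,\frac{\nu_t}S\mathbf I\Big),\qquad \nu_t=\frac{S\sigma_z^2}{\alpha_t^2\lambda_t^2}.$$

Let $\mathbf D_n$ be the projection onto the antennas serving client $n$, and assume $c_n=\operatorname{tr}(\mathbf D_n\mathbf R_n)>0$. The CSI consists of the vectors $\mathbf D_n\hat{\mathbf h}_n$, where $\hat{\mathbf h}_n=\mathbf h_n+\tilde{\mathbf h}_n$ and $\tilde{\mathbf h}_n\sim\mathcal{CN}(\mathbf 0,\mathbf C_n)$. The matrices $\mathbf R_n$ and $\mathbf C_n$ are known and block diagonal over the APs. All channels, estimation errors and noises are mutually independent, and independent of the mini-batches.

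Given the CSI, $\mathbf h_n$ is Gaussian with mean $\bar{\mathbf h}_n=\mathbf D_n\mathbf R_n(\mathbf R_n+\mathbf C_n)^\dagger\hat{\mathbf h}_n$. The known part $\bar{\mathbf h}_n$ and the unknown part $\mathbf h_n-\bar{\mathbf h}_n$ are independent, with covariances

$$\mathbf Q_n=\mathbf D_n\mathbf R_n(\mathbf R_n+\mathbf C_n)^\dagger\mathbf R_n,\qquad \mathbf E_n=\mathbf R_n-\mathbf Q_n.$$

Thus $\mathbf E_n$ accounts for both estimation errors and links outside the cluster. Perfect CSI means that every $\mathbf E_n$ is zero. We write $\bar{\mathbf H}=[\bar{\mathbf h}_1,\dots,\bar{\mathbf h}_N]$.

## III. OTA-FL with receiver memory

We call combiners $\mathbf v_1,\dots,\mathbf v_N$ *admissible* if:

- they are functions of the current CSI, with finite fourth moments;
- $\mathbb E[\mathbf v_n^H\mathbf h_n]=1$ for all $n$;
- multiplying $\hat{\mathbf h}_k$ by a unit complex number multiplies $\mathbf v_k$ by that number and leaves the other combiners unchanged.

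Examples are MRC, $\mathbf v_n=\mathbf D_n\hat{\mathbf h}_n/c_n$, and normalized local or centralized MMSE combining. Rotating the phase of any pair $(\mathbf h_k,\tilde{\mathbf h}_k)$ preserves the joint law. This *phase symmetry* gives $\mathbb E[\mathbf v_n^H\mathbf h_k]=0$ for $n\ne k$.

The CS stores one vector $\mathbf m_n\in\mathbb C^S$ per client, with $\mathbf m_n(0)=\mathbf 0$. It subtracts the predicted signal before combining:

$$\begin{aligned}
\hat u_n^s&=m_n^s(t)+\mathbf v_n^H\big(\mathbf y^s-\bar{\mathbf H}\mathbf m^s(t)\big),\\
\boldsymbol\theta(t+1)&=\boldsymbol\theta(t)-\frac{\lambda_t}N\sum_n\hat{\mathbf u}_n,\\
\mathbf m_n(t+1)&=(1-\beta)\mathbf m_n(t)+\beta\hat{\mathbf u}_n.
\end{aligned}\tag{2}$$

MRC with $\beta=0$ is the scheme of [1]. The error $\tilde{\mathbf u}_n=\hat{\mathbf u}_n-\mathbf u_n$ is

$$\tilde u_n^s=\underbrace{\mathbf v_n^H\bar{\mathbf H}(\mathbf u^s-\mathbf m^s)-(u_n^s-m_n^s)}_{\text{known channel}}+\underbrace{\mathbf v_n^H(\mathbf H-\bar{\mathbf H})\mathbf u^s}_{\text{unknown channel}}+\underbrace{\mathbf v_n^H\mathbf z}_{\text{noise}}.\tag{3}$$

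It has mean zero given the past and the updates. Near the optimum, $\mathbf u_n$ fluctuates around $\mathbf g_n=\nabla F_n(\boldsymbol\theta^*)$, which is nonzero for heterogeneous data. Once $\mathbf m_n$ has learned $\mathbf g_n$, heterogeneity disappears from the first term.

We measure the *load* by any $\rho\ge1$ such that, for all $\mathbf x\in\mathbb C^N$,

$$\max\Big\{\sum_n\mathbb E|\mathbf v_n^H\mathbf H\mathbf x-x_n|^2,\ \mathbb E\Big|\sum_n(\mathbf v_n^H\mathbf H\mathbf x-x_n)\Big|^2\Big\}\le\rho\|\mathbf x\|^2.\tag{4}$$

For MRC, put $\mathbf G_n=\mathbf D_n(\mathbf R_n+\mathbf C_n)/c_n^2$. The $N^2$ variables $\mathbf v_n^H\mathbf h_k$ are uncorrelated, by phase symmetry and independence across clients. Their variances are $\operatorname{tr}(\mathbf G_n\mathbf R_k)$, by the Gaussian fourth-moment formula. We may therefore take

$$\rho=\max\Big\{1,\ \max_k\sum_n\operatorname{tr}(\mathbf G_n\mathbf R_k)\Big\}.\tag{5}$$

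**Remark 1.** With MRC, the receiver remains scalable. The block of $\bar{\mathbf H}\mathbf m^s$ belonging to an AP involves only the clients it serves, and $\hat u_n^s$ involves only the cluster of client $n$. The added cost is the storage of $d$ numbers per client.

## IV. Convergence analysis

### A. Preliminaries

Let $\Gamma=F(\boldsymbol\theta^*)-\frac1N\sum_n\min F_n$, and fix $\zeta\ge\max_n\|\mathbf g_n\|$. Such a $\zeta$ always exists, since it concerns only the point $\boldsymbol\theta^*$.

**Assumption 1.**

(i) Each $F_n$ is $\mu$-strongly convex and $\mathcal L$-smooth.

(ii) Given the past, the stochastic gradients are unbiased and have variance at most $\sigma^2$. The clients sample independently.

Put $\sigma_\tau^2=\sigma^2/\tau$ and $\mathbf v=\frac1N\sum_n\mathbf v_n$, and define

$$\begin{aligned}
\mathbf K_t&=\sigma_\tau^2\bar{\mathbf H}\bar{\mathbf H}^H+(\zeta^2+\sigma_\tau^2)\sum_k\mathbf E_k+\nu_t\mathbf I,\\
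V_t&=\mathbb E[\mathbf v^H\mathbf K_t\mathbf v]=\frac1{N^2}\sum_n\mathbb E[\mathbf v_n^H\mathbf K_t\mathbf v_n].
\end{aligned}\tag{6}$$

The last equality follows from phase symmetry. Note that $\zeta^2$ multiplies only the unknown part of the channel. For MRC,

$$V_t=\frac{\sigma_\tau^2}N+\frac1{N^2}\sum_{n,k}\operatorname{tr}\big(\mathbf G_n(\sigma_\tau^2\mathbf R_k+\zeta^2\mathbf E_k)\big)+\frac{\nu_t}{N^2}\sum_n\operatorname{tr}\mathbf G_n.\tag{7}$$

When $\nu_t=\nu$ is constant, we drop the index $t$. Let $J_n=\mathbb E[\bar{\mathbf h}_n^H\mathbf K^{-1}\bar{\mathbf h}_n]$. The Cauchy–Schwarz inequality gives $1\le J_n\mathbb E[\mathbf v_n^H\mathbf K\mathbf v_n]$, so the best admissible combiners and their constant are

$$\mathbf v_n^\star=\frac{\mathbf K^{-1}\bar{\mathbf h}_n}{J_n},\qquad V^\star=\frac1{N^2}\sum_n\frac1{J_n}.\tag{8}$$

### B. Convergence results

The next theorem and its corollary are proved in Appendix A.

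**Theorem 1.** *Let Assumption 1 hold and let the combiners be admissible. Fix $\varepsilon\in(0,\frac12]$ and set $\beta=\varepsilon^2/(24\rho)$. Let $\eta_t,\alpha_t>0$ be deterministic, with $\eta_t$ nonincreasing and*

$$\eta_t\mathcal L\le\frac\varepsilon2,\qquad \lambda_t\Big(\mu+\frac{\mathcal L}N\Big)\le\frac{\varepsilon^2}{192\rho}.\tag{9}$$

*Then, with $\Psi_0=\|\boldsymbol\theta(0)-\boldsymbol\theta^*\|^2+\zeta^2/(N\mu^2)$,*

$$\mathbb E\|\boldsymbol\theta(T)-\boldsymbol\theta^*\|^2\le\Big(\prod_{t=0}^{T-1}A(t)\Big)\Psi_0+\sum_{t=0}^{T-1}B(t)\prod_{i=t+1}^{T-1}A(i),\tag{10}$$

*where*

$$\begin{aligned}
A(t)&=\big(1-2(1-\varepsilon)\mu\eta_t\big)^\tau,& B(t)&=(1+2\varepsilon)\lambda_t^2V_t+\Phi_t,\\
\Phi_t&=\frac2\varepsilon\varphi_t^2\lambda_t\Gamma+2\varphi_t\lambda_t^2\sigma_\tau^2,&\varphi_t&=\min\Big\{1,\frac{4\eta_t\mathcal L(\tau-1)}\varepsilon\Big\}.
\end{aligned}$$

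*If $\beta=0$ is used instead, (10) holds with $3\rho\lambda_t^2\zeta^2/(\varepsilon N)$ added to $B(t)$.*

The bound has the same form as [1, Theorem 1]. Condition (9) is more restrictive than the step size condition there, but no bound $G$ on the gradients is needed. There are three further differences.

First, $B(t)$ in [1] contains the first-order term $2\eta_t(\tau-1)\Gamma$, which causes a persistent error. Our drift term $\Phi_t$ is of third order in $\eta_t$, and is zero for $\tau=1$.

Second, $B(t)$ in [1] is at least $\lambda_t^2G^2$, however large the network is. In contrast, (7) is $\mathcal O(1/N)$ when $\rho$ and the traces $\operatorname{tr}\mathbf G_n$ stay bounded. These two improvements also apply to the scheme of [1] itself.

Third, memory removes the term of order $\rho\lambda_t^2\zeta^2/N$. Theorem 3 shows that such a term is really present without memory.

**Corollary 1.** *In Theorem 1, let $\beta=\varepsilon^2/(24\rho)$ and $\nu_t=\nu$.*

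- *If $\tau=1$, $\varepsilon=\frac12$ and $\eta_t=\eta$, then*
$$\mathbb E\|\boldsymbol\theta(T)-\boldsymbol\theta^*\|^2\le(1-\mu\eta)^T\Psi_0+2\eta V/\mu.$$

- *For any $\tau$ and $\varepsilon$, take an integer $0\le T_0\le T$ and*
$$t_0\ge\max\Big\{\frac{4\mathcal L}{\varepsilon\mu\tau},\frac{384\rho}{\varepsilon^2}\Big(1+\frac{\mathcal L}{\mu N}\Big)\Big\},\quad x_t=t_0+\max\{t-T_0,0\},\quad\lambda_t=\frac1{(1-\varepsilon)\mu x_t}.$$
*Then (9) holds, and*
$$\mathbb E\|\boldsymbol\theta(T)-\boldsymbol\theta^*\|^2\le\frac{(1+15\varepsilon)V}{\mu^2x_T}+\frac{t_0^2e^{-2T_0/t_0}}{x_T^2}\Psi_0+\frac{257\mathcal L(\mathcal L\Gamma+\sigma_\tau^2)(1+\ln x_T)}{\varepsilon^3\mu^3x_T^2}.\tag{11}$$
*The last term is absent for $\tau=1$.*

Multiplying by $\mathcal L/2$ bounds the excess loss. For bounded load, the transient length $t_0$ does not grow with the network.

### C. Optimality results

Fix $N\ge2$, $\mathcal L>\mu$ and $\zeta,D,P>0$. Let $\mathcal P$ be the class of problems satisfying Assumption 1 with $\max_n\|\mathbf g_n\|\le\zeta$ and $\|\boldsymbol\theta^*\|\le D$.

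Fix also $\bar\eta\in(0,1/\mathcal L]$. A *server strategy* chooses $\boldsymbol\theta(t)$, $\eta_t\in(0,\bar\eta]$ and $\alpha_t>0$ as arbitrary randomized functions of all earlier received signals and CSI. After $T$ rounds, it outputs an arbitrary estimate $\hat{\boldsymbol\theta}$. It must satisfy (1) on every problem in $\mathcal P$. Define

$$\mathcal E_T=\inf_{\text{strategies}}\ \sup_{\mathcal P}\ \mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|^2.$$

From now on, $V^\star$ is evaluated at $\nu=S\sigma_z^2(\zeta^2+\sigma_\tau^2)/P$. Let $V_{\rm csi}$ be its value with perfect CSI. Let $V_0$ be its value with the actual CSI and $\sigma=0$.

**Theorem 2.**

*(i) For every network, every $\tau$ and every $\bar\eta$,*

$$V_{\rm csi}\le\liminf_{T\to\infty}\mu^2T\mathcal E_T\le\limsup_{T\to\infty}\mu^2T\mathcal E_T\le V^\star.$$

*In particular, $\mathcal E_T=(1+o(1))V^\star/(\mu^2T)$ under perfect CSI.*

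*(ii) If $N$ is even, then*

$$\lim_{\bar\eta\to0}\liminf_{T\to\infty}\mu^2T\mathcal E_T\ge V_0/2.$$

*If the clients can be split into pairs with equal $(\mathbf Q_n,\mathbf E_n)$, then $V_0/2$ can be replaced by $V_0$.*

The proof is in Appendix C. The upper bound is approached by (2) with the combiners (8). For $\tau=1$, only the product $\alpha_t\eta_t$ matters, so the limit in $\bar\eta$ can be omitted. Since $V^\star=V_0$ for exact gradients, part (ii) gives the exact constant of paired networks with imperfect CSI and finite clusters.

The next result, proved in Appendix D, shows that memory and a transient are both needed.

**Theorem 3.** *Let $N>LM$ and $W=\zeta^2\big(\frac1{LM}-\frac1N\big)$. The following hold for any power and any CSI quality.*

*(i) Run (2) from $\boldsymbol\theta(0)=\mathbf 0$ with $\beta=0$, admissible combiners, and deterministic $\eta_t$ and $\alpha_t$. Some problem in $\mathcal P$ with exact gradients has*

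$$\mathbb E\|\boldsymbol\theta(T)-\boldsymbol\theta^*\|^2\ge\big(D^{-2}+\mu^2T/W\big)^{-1}.$$

*(ii) If $\zeta\le\mu D$ and $1\le T\le N/(2LM)$, then $\mathcal E_T\ge\zeta^2/(32\pi^2\mu^2LMT)$.*

For example, with $\mathbf R_n=\mathbf I$, perfect CSI and $\sigma=0$, we have $V^\star=\nu/(NLM)$. Hence

$$\frac W{V^\star}=(N-LM)\frac P{S\sigma_z^2}.$$

The gain from memory grows linearly with both the number of clients and the power, even against centralized MMSE combining.

**Remark 2.** The lower bounds concern the clients of [1], which keep no state and send uncoded updates with a common scaling factor. They do not cover coded or stateful clients. When CSI errors and gradient noise are both present, we do not determine the exact constant. The next section determines it within a constant factor for balanced networks.

## V. Performance in balanced networks

### A. Comparison with the optimal server

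Call a network *balanced* if, for some $c>0$ and $\delta,\delta'\ge0$:

- $\mathbf C_n=\delta\mathbf R_n$, $c_n=c$ and $\operatorname{tr}\mathbf R_n=(1+\delta')c$ for all $n$;
- $\sum_n\mathbf D_n\mathbf R_n$ and $\sum_n\mathbf R_n$ are multiples of the identity.

An example is a square grid of APs on a torus, with $k$ clients at each site, channel covariances $(1+\text{distance})^{-a}\mathbf I_M$ with $a>2$, and clusters of radius $r\ge1$. There $\delta'=\mathcal O(r^{2-a})$, uniformly in $L$.

Put $\chi=(1+\delta)(1+\delta')-1$, the ratio of unknown to known channel power.

**Corollary 2.** *In a balanced network, MRC has $\rho=\max\{1,(1+\chi)N/(LM)\}$ and*

$$V=\frac{\sigma_\tau^2}N+\frac{(1+\chi)\sigma_\tau^2+\chi\zeta^2}{LM}+\frac{(1+\delta)\nu}{Nc}\le(4+\chi)\max\Big\{V_{\rm csi},\frac{V_0}2\Big\}.\tag{12}$$

*If $\sigma=0$, then $V=V_0$.*

The proof is in Appendix E. For even $N$ and $\chi\le1$, MRC with memory is therefore within a factor of five of every server, in the sense of Theorem 2. This holds for all powers, noise levels and network sizes. On the torus with $k$ even and exact gradients, it is exactly optimal.

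### B. Comparison with memoryless receivers

Table I compares (12) with the lower bound $W$ for memoryless receivers. Its entries are evaluations of the formulas, not training experiments.

**Table I.** Leading constants for $\sigma=0$, $\delta=\delta'=0.01$ and $Pc/(S\sigma_z^2)=10$.

| Clients per antenna | MRC with memory, $NV/\zeta^2$ | Memoryless lower bound, $NW/\zeta^2$ | Gain at least |
|---|---|---|---|
| 2 | 0.141 | 1 | 7 |
| 4 | 0.181 | 3 | 16 |
| 16 | 0.423 | 15 | 35 |

## VI. Conclusion

We have shown that a server with memory removes the product of known fading and data heterogeneity from the leading error of OTA-FL. The resulting bound needs no bounded gradients and tends to zero. Its constant is minimax optimal under perfect CSI, and in paired networks with exact gradients and small steps. Open questions include the exact constant when CSI errors and gradient noise coexist, pilot contamination, and fading that is correlated across rounds.

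## Appendix A: Proof of Theorem 1 and Corollary 1

Fix a round and drop its index where possible. Let $\bar{\boldsymbol\theta}_i=\frac1N\sum_n\boldsymbol\theta_i^n$ and $\mathbf q_i^n=\nabla F_n(\boldsymbol\theta_i^n)-\mathbf g_n$. Define

$$a(t)=\mathbb E\|\boldsymbol\theta(t)-\boldsymbol\theta^*\|^2,\qquad b(t)=\frac1N\sum_n\mathbb E\|\mathbf m_n(t)-\mathbf g_n\|^2,$$

$$U_i=\frac1N\sum_n\mathbb E\|\mathbf q_i^n\|^2,\qquad U=\frac1\tau\sum_{i<\tau}U_i.$$

Write $\mathbf u_n=\mathbf g_n+\mathbf q_n+\boldsymbol\xi_n$, where $\mathbf q_n=\frac1\tau\sum_{i<\tau}\mathbf q_i^n$ and $\boldsymbol\xi_n$ is the average gradient noise. By convexity, $\frac1N\sum_n\mathbb E\|\mathbf q_n\|^2\le U$. Given the earlier rounds, the $\boldsymbol\xi_n$ are independent and centered, with $\mathbb E\|\boldsymbol\xi_n\|^2\le\sigma_\tau^2$.

We use two lemmas, both proved in Appendix B.

**Lemma 1.** *For every $\kappa>0$, both $\frac1N\mathbb E\|\sum_n\tilde{\mathbf u}_n\|^2$ and $\frac1N\sum_n\mathbb E\|\tilde{\mathbf u}_n\|^2$ are at most*

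$$(1+\kappa)(NV_t-\sigma_\tau^2)+2(1+1/\kappa)\rho\,(b(t)+U).$$

**Lemma 2.** *If $\eta\mathcal L\le\varepsilon/2$ and $\mu\lambda\le1/8$, then*

$$\mathbb E\|\bar{\boldsymbol\theta}_\tau-\boldsymbol\theta^*\|^2\le A(t)a(t)-\frac{3\varepsilon\lambda}{16\mathcal L}U+\frac{\lambda^2\sigma_\tau^2}N+\Phi_t.$$

*Model error.* We have $\boldsymbol\theta(t+1)=\bar{\boldsymbol\theta}_\tau-\frac\lambda N\sum_n\tilde{\mathbf u}_n$, and the last sum is conditionally centered. Lemma 2 and Lemma 1 with $\kappa=\varepsilon$ give

$$a(t+1)\le A(t)a(t)+\frac{3\rho\lambda^2}{\varepsilon N}(b(t)+U)-\frac{3\varepsilon\lambda}{16\mathcal L}U+(1+\varepsilon)\lambda^2V_t+\Phi_t.\tag{13}$$

*Memory error.* By (2),

$$\mathbf m_n(t+1)-\mathbf g_n=(1-\beta)(\mathbf m_n-\mathbf g_n)+\beta(\mathbf q_n+\boldsymbol\xi_n)+\beta\tilde{\mathbf u}_n.$$

The last term is orthogonal in expectation to the others, and $\boldsymbol\xi_n$ is orthogonal to $\mathbf m_n-\mathbf g_n$. We bound the remaining cross terms by $2\langle\mathbf x,\mathbf y\rangle\le\|\mathbf x\|^2+\|\mathbf y\|^2$ and apply Lemma 1 with $\kappa=1$. Since $\beta\le\rho\beta\le1/8$,

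$$\begin{aligned}
b(t+1)&\le(1-\beta+4\rho\beta^2)b(t)+(\beta+\beta^2+4\rho\beta^2)U+2\beta^2NV_t\\
&\le(1-\beta/2)b(t)+2\beta U+2\beta^2NV_t.
\end{aligned}\tag{14}$$

*Combination.* Let $\omega_t=12\rho\lambda_t^2/(\varepsilon N\beta)$, which is nonincreasing, and put $\Psi(t)=a(t)+\omega_tb(t)$. Adding $\omega_t$ times (14) to (13), and using $2\beta^2N\omega_t=\varepsilon\lambda^2$, yields

$$\Psi(t+1)\le A(t)a(t)+\Big(1-\frac\beta4\Big)\omega_tb(t)+\Big(\frac{27\rho\lambda^2}{\varepsilon N}-\frac{3\varepsilon\lambda}{16\mathcal L}\Big)U+B(t).$$

By (9), the coefficient of $U$ is nonpositive and $\mu\lambda\le\beta/8$. The latter gives $A(t)\ge1-2\mu\lambda\ge1-\beta/4$. Hence

$$\Psi(t+1)\le A(t)\Psi(t)+B(t).\tag{15}$$

Moreover, $\omega_0b(0)\le\varepsilon\zeta^2/(128N\mu^2)$, so $\Psi(0)\le\Psi_0$. Iterating (15) proves (10).

If $\beta=0$, then $b(t)\le\zeta^2$ for all $t$, and the total coefficient of $U$ in (13) is nonpositive. Iterating (13) proves the last claim of Theorem 1. ∎

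*Proof of Corollary 1.* The first statement follows by summing a geometric series.

For the second, the choice of $t_0$ ensures (9). We have $A(t)\le e^{-2/x_t}\le x_t^2/(x_t+1)^2$. Since $\varphi_t\le4\lambda_t\mathcal L/\varepsilon$, we also have $B(t)\le B_1/x_t^2+B_2/x_t^3$, where

$$B_1=\frac{(1+2\varepsilon)V}{(1-\varepsilon)^2\mu^2},\qquad B_2=\frac{256\mathcal L(\mathcal L\Gamma+\sigma_\tau^2)}{\varepsilon^3\mu^3}.$$

For $\tau=1$, we may take $B_2=0$. In the first $T_0$ rounds, $1-A(t)\ge1/t_0$, so (15) gives

$$t_0^2\Psi(T_0)\le t_0^2e^{-2T_0/t_0}\Psi_0+B_1t_0+B_2.$$

In later rounds, it gives

$$x_{t+1}^2\Psi(t+1)\le x_t^2\Psi(t)+(1+1/t_0)^2(B_1+B_2/x_t).$$

Summing these inequalities,

$$x_T^2\Psi(T)\le t_0^2e^{-2T_0/t_0}\Psi_0+(1+1/t_0)^2\big(B_1x_T+B_2(1+\ln x_T)\big).$$

Finally, $1/t_0\le\varepsilon/768$. The convex function $(1+2\varepsilon)(1+\varepsilon/768)^2(1-\varepsilon)^{-2}$ is at most $1+15\varepsilon$ at $0$ and at $\frac12$, hence in between. This proves (11). ∎

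## Appendix B: Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Split (3) as $\tilde u_n^s=X_n^s+Y_n^s$, where

$$\begin{aligned}
X_n^s&=(\mathbf v_n^H\mathbf H\boldsymbol\xi^s-\xi_n^s)+\mathbf v_n^H(\mathbf H-\bar{\mathbf H})\mathbf g^s+\mathbf v_n^H\mathbf z,\\
Y_n^s&=\big(\mathbf v_n^H\bar{\mathbf H}(\mathbf g^s-\mathbf m^s)-(g_n^s-m_n^s)\big)+(\mathbf v_n^H\mathbf H\mathbf q^s-q_n^s).
\end{aligned}$$

The current channels and noise are independent of $(\mathbf m_n,\mathbf q_n,\boldsymbol\xi_n)_n$. The three terms of $X_n^s$ are orthogonal, and so are the contributions of different transmitters to each term. Using $\mathbb E[N\mathbf v^H\mathbf h_k]=1$,

$$\begin{aligned}
\sum_s\mathbb E\Big|\sum_nX_n^s\Big|^2&\le\sigma_\tau^2\sum_k\big(N^2\mathbb E|\mathbf v^H\mathbf h_k|^2-1\big)+N^2\,\mathbb E\Big[\mathbf v^H\Big(\zeta^2\sum_k\mathbf E_k+\nu_t\mathbf I\Big)\mathbf v\Big]\\
&=N^2V_t-N\sigma_\tau^2.
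\end{aligned}$$

In the same way,

$$\sum_{s,n}\mathbb E|X_n^s|^2\le\sum_n\big(\mathbb E[\mathbf v_n^H\mathbf K_t\mathbf v_n]-\sigma_\tau^2\big)=N^2V_t-N\sigma_\tau^2.$$

By Jensen's inequality conditioned on the CSI, (4) also holds with $\bar{\mathbf H}$ in place of $\mathbf H$. Thus both corresponding sums for $Y_n^s$ are at most $2\rho N(b(t)+U)$. The inequality $|x+y|^2\le(1+\kappa)|x|^2+(1+1/\kappa)|y|^2$ completes the proof. ∎

*Proof of Lemma 2.* Put $\gamma=1-2(1-\varepsilon)\mu\eta$. For $0\le i\le\tau$, we have $3/4\le\gamma^i\le1$. Put $\Gamma_n=F_n(\boldsymbol\theta^*)-\min F_n$. The $\Gamma_n$ have average $\Gamma$, and $\|\mathbf g_n\|^2\le2\mathcal L\Gamma_n$.

*Case $\varphi_t<1$.* Let $a_i=\mathbb E\|\bar{\boldsymbol\theta}_i-\boldsymbol\theta^*\|^2$ and $C_i=\frac1N\sum_n\mathbb E\|\boldsymbol\theta_i^n-\bar{\boldsymbol\theta}_i\|^2$. Since $\sum_n\mathbf g_n=\mathbf 0$,

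$$a_{i+1}\le a_i-\frac{2\eta}N\sum_n\mathbb E\langle\mathbf q_i^n,\bar{\boldsymbol\theta}_i-\boldsymbol\theta^*\rangle+\eta^2U_i+\frac{\eta^2\sigma^2}N.$$

Strong convexity, cocoercivity of the gradient and Young's inequality give

$$\begin{aligned}
\langle\mathbf q_i^n,\boldsymbol\theta_i^n-\boldsymbol\theta^*\rangle&\ge(1-\varepsilon)\mu\|\boldsymbol\theta_i^n-\boldsymbol\theta^*\|^2+\frac\varepsilon{\mathcal L}\|\mathbf q_i^n\|^2,\\
2\langle\mathbf q_i^n,\boldsymbol\theta_i^n-\bar{\boldsymbol\theta}_i\rangle&\le\frac\varepsilon{2\mathcal L}\|\mathbf q_i^n\|^2+\frac{2\mathcal L}\varepsilon\|\boldsymbol\theta_i^n-\bar{\boldsymbol\theta}_i\|^2.
\end{aligned}$$

With $\eta\mathcal L\le\varepsilon/2$ and convexity of the squared norm, it follows that

$$a_{i+1}\le\gamma a_i-\frac{\varepsilon\eta}{\mathcal L}U_i+\frac{2\eta\mathcal L}\varepsilon C_i+\frac{\eta^2\sigma^2}N.\tag{16}$$

Next,

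$$C_i\le\frac1N\sum_n\mathbb E\|\boldsymbol\theta_i^n-\boldsymbol\theta(t)\|^2\le3\eta^2\Big(2i^2\mathcal L\Gamma+i\sum_{k<i}U_k+i\sigma^2\Big).$$

Hence $\sum_{i<\tau}C_i\le3\eta^2\tau\big[(\tau-1)^2(2\mathcal L\Gamma+U)+(\tau-1)\sigma^2\big]$. Substituting $\eta\mathcal L(\tau-1)=\varepsilon\varphi_t/4$,

$$\frac{2\eta\mathcal L}\varepsilon\sum_{i<\tau}C_i\le\frac{3\varepsilon\varphi_t^2\lambda}{8\mathcal L}(2\mathcal L\Gamma+U)+\frac32\varphi_t\lambda^2\sigma_\tau^2\le\frac{3\varepsilon\lambda}{8\mathcal L}U+\Phi_t.$$

When (16) is iterated, its negative terms add up to at most $-3\varepsilon\lambda U/(4\mathcal L)$. This proves the lemma in this case.

*Case $\varphi_t=1$.* Fix $n$ and $i$. Put $\mathbf x=\boldsymbol\theta_i^n$ and $\Delta=F_n(\mathbf x)-\min F_n$. Strong convexity gives

$$2\langle\nabla F_n(\mathbf x),\mathbf x-\boldsymbol\theta^*\rangle\ge\mu\|\mathbf x-\boldsymbol\theta^*\|^2+2\Delta-2\Gamma_n.$$

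It also gives $\sqrt\mu\|\mathbf x-\boldsymbol\theta^*\|\le\sqrt{2\Delta}+\sqrt{2\Gamma_n}$. Thus $\mu\|\mathbf x-\boldsymbol\theta^*\|^2\le2\Delta/(1-\varepsilon)+2\Gamma_n/\varepsilon$, and

$$2(1-\varepsilon)\Delta\ge(1-2\varepsilon)\mu\|\mathbf x-\boldsymbol\theta^*\|^2-2(1-\varepsilon)^2\Gamma_n/\varepsilon.$$

Smoothness gives $\|\nabla F_n(\mathbf x)\|^2\le2\mathcal L\Delta$, so

$$2\varepsilon\Delta-\eta\|\nabla F_n(\mathbf x)\|^2\ge\frac\varepsilon{2\mathcal L}\|\nabla F_n(\mathbf x)\|^2\ge\frac\varepsilon{4\mathcal L}\|\mathbf q_i^n\|^2-\varepsilon\Gamma_n.$$

Add the three displays, and note that $2+2(1-\varepsilon)^2/\varepsilon+\varepsilon\le2/\varepsilon$. For $a_i'=\frac1N\sum_n\mathbb E\|\boldsymbol\theta_i^n-\boldsymbol\theta^*\|^2$, we obtain

$$a_{i+1}'\le\gamma a_i'-\frac{\varepsilon\eta}{4\mathcal L}U_i+\frac{2\eta\Gamma}\varepsilon+\eta^2\sigma^2.$$

Iterating, and using $\mathbb E\|\bar{\boldsymbol\theta}_\tau-\boldsymbol\theta^*\|^2\le a_\tau'$, proves the lemma. ∎

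## Appendix C: Proof of Theorem 2

### A. Upper bound

Use (2) with the combiners (8), $\boldsymbol\theta(0)=\mathbf 0$ and the decreasing steps of Corollary 1. Take $T_0=0$, and $t_0$ large enough that $\eta_0\le\bar\eta$. Choose

$$\alpha_t^2\lambda_t^2=(1-\varepsilon)P/(\zeta^2+\sigma_\tau^2).$$

Then $V_t\le V^\star/(1-\varepsilon)$. Since $\Gamma\le\zeta^2/(2\mu)$, the bound (11) is uniform over $\mathcal P$.

The map $\mathbf x\mapsto\mathbf x-\eta\nabla F_n(\mathbf x)$ is nonexpansive, so $(\mathbb E\|\boldsymbol\theta_i^n-\boldsymbol\theta^*\|^2)^{1/2}\le\sqrt{a(t)}+\lambda_t(\zeta+\sigma)$. Consequently,

$$(\mathbb E\|\mathbf u_n\|^2)^{1/2}\le(\zeta^2+\sigma_\tau^2)^{1/2}+\mathcal L\big(\sqrt{a(t)}+\lambda_t(\zeta+\sigma)\big).$$

The last term is bounded and tends to zero uniformly over $\mathcal P$. Hence (1) holds for large $T$, and $\limsup_T\mu^2T\mathcal E_T\le(1+15\varepsilon)V^\star/(1-\varepsilon)$. Now let $\varepsilon\to0$.

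### B. Tools for the lower bounds

We use the van Trees inequality [21] in the following form. Let $w$ have the density $\varrho^{-1}\cos^2(\pi w/(2\varrho))$ on $[-\varrho,\varrho]$. Suppose that an observation has a density that is continuously differentiable in $w$, with a centered score and Fisher information at most $I$. Then every estimator satisfies

$$\mathbb E(\hat w-w)^2\ge(I+\pi^2/\varrho^2)^{-1}.\tag{17}$$

We also use the standard formula for the Fisher information of $\mathcal{CN}(\mathbf x(w),\mathbf Z(w))$, in which dots denote derivatives in $w$:

$$2\dot{\mathbf x}^H\mathbf Z^{-1}\dot{\mathbf x}+\operatorname{tr}\big((\mathbf Z^{-1}\dot{\mathbf Z})^2\big).\tag{18}$$

Both constructions use a parameter $\mathbf w\in\mathbb R^d$ whose active coordinates are independent with the density above. We apply (17) to each $w_i$, conditioning on the other coordinates and on the server's randomness. The likelihood is a product over rounds, and the conditional scores are centered, so their informations add.

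Let $J_n$ be the numbers that define the constant $V$ under consideration, either $V_{\rm csi}$ or $V_0$. Put $\pi_n=NJ_n^{-1}/\sum_kJ_k^{-1}>0$. Then

$$\frac1N\sum_n\pi_n=1,\qquad\sum_n\pi_n^2J_n=\frac1V.\tag{19}$$

Finally, fix $\zeta'\in(0,\zeta)$.

### C. Lower bound in part (i)

Reveal the true channels to the server along with its CSI. Choose vectors $\mathbf g_n^0$ of norm $\zeta'$ with sum zero, for instance scaled roots of unity on one subcarrier. Let

$$F_n(\boldsymbol\theta)=\frac\mu2\|\boldsymbol\theta\|^2+\langle\mathbf g_n^0+\pi_n\mathbf w,\boldsymbol\theta\rangle,$$

with additive $\mathcal N(\mathbf 0,\sigma^2\mathbf I/d)$ gradient noise and all coordinates of $\mathbf w$ active. Then $\boldsymbol\theta^*=-\mathbf w/\mu$ and $\mathbf g_n=\mathbf g_n^0+(\pi_n-1)\mathbf w$. The problem belongs to $\mathcal P$ for small $\varrho$.

Put $k_t=\frac1\tau\sum_{i<\tau}(1-\mu\eta_t)^i$ and $p_t=(k_t\alpha_t\lambda_t)^2$. Solving the local recursion shows that $\mathbf u_n/k_t$ equals $\nabla F_n(\boldsymbol\theta(t))$ plus isotropic Gaussian noise. By Cauchy–Schwarz, this noise has total variance at least $\sigma_\tau^2$.

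At every point, the average of $\|\nabla F_n\|^2$ is at least that of $\|\mathbf g_n\|^2$. Averaging (1) over the clients therefore gives

$$\frac1T\sum_t\mathbb Ep_t\le\bar p:=\frac P{\zeta'^2+\sigma_\tau^2-\mathcal O(\varrho)}.$$

Let $\boldsymbol\pi=(\pi_1,\dots,\pi_N)^T$. By (18), the conditional information about $w_i$ in round $t$ is at most $d\mathcal J(p_t)$, where

$$\mathcal J(p)=\mathbb E\Big[\boldsymbol\pi^T\mathbf H^H\Big(\sigma_\tau^2\mathbf H\mathbf H^H+\frac{S\sigma_z^2}p\mathbf I\Big)^{-1}\mathbf H\boldsymbol\pi\Big].$$

Diagonalizing $\mathbf H^H\mathbf H$ writes $\mathcal J$ as a nonnegative mixture of the functions $xp/(\sigma_\tau^2xp+S\sigma_z^2)$, $x\ge0$. It is thus concave and nondecreasing. By Jensen's inequality, the total information is at most $Td\mathcal J(\bar p)$.

Summing (17) over the $d$ coordinates gives $\liminf_T\mu^2T\mathcal E_T\ge1/\mathcal J(\bar p)$. Let $\varrho\to0$ and $\zeta'\to\zeta$. The off-diagonal terms of $\mathcal J$ vanish by phase symmetry, so (19) shows that $\mathcal J(\bar p)\to1/V_{\rm csi}$.

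### D. Lower bound in part (ii)

With imperfect CSI, there are two new difficulties. A server can reduce interference by querying far from $\boldsymbol\theta^*$, and it can learn from the received energy. We localize the perturbation to exclude the first, and choose its direction to exclude the second.

*Construction.* Fix $\mu'\in(\mu,\mathcal L)$ and a small $r>0$. Constants in $\mathcal O(\cdot)$ may depend on the fixed parameters, but not on $r$, $T$, $\mathbf w$ or the server's choices. Take smooth functions $\psi_0,\psi_1$ supported in $[-r,r]$, with $\psi_0(x)=1$ and $\psi_1(x)=x$ near zero, and

$$0\le\psi_0\le1,\qquad|\psi_0'|\le2/r,\qquad|\psi_1|\le r^2,\qquad|\psi_1'|\le1.$$

For a real coordinate $i$, let $i'$ be the other coordinate on the same subcarrier, and put $f_i(\boldsymbol\theta)=\psi_1(\theta_i)\psi_0(\theta_{i'})$. Then $|\partial_if_i|\le1$ and $|\partial_{i'}f_i|\le2r$.

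Choose signs $\varsigma_n=\pm1$ with sum zero. In general, the active set $\mathcal I$ consists of the $S$ imaginary coordinates. In a paired network, partners get opposite signs and $\mathcal I$ contains all $d$ coordinates. With $g=\zeta'/\sqrt S$, define

$$F_n(\boldsymbol\theta)=\frac{\mu'}2\|\boldsymbol\theta\|^2+\varsigma_ng\sum_s\operatorname{Re}\theta^s+\pi_n\sum_{i\in\mathcal I}w_if_i(\boldsymbol\theta).$$

The gradients are exact, and the inactive coordinates of $\mathbf w$ are zero.

Take $\varrho$ small in terms of $r$. The last sum then has gradient and Hessian $\mathcal O(r)$, and equals $\langle\mathbf w,\boldsymbol\theta\rangle$ near $-\mathbf w/\mu'$. For small $r$, the problem belongs to $\mathcal P$ and $\boldsymbol\theta^*=-\mathbf w/\mu'$. Take also $\bar\eta$ small in terms of $r$.

*Power.* The losses separate over subcarriers. By nonexpansiveness, the local iterates on subcarrier $s$ stay within $\lambda_t|\nabla F_n(\boldsymbol\theta(t))^s|$ of $\theta^s(t)$. Hence $\|\mathbf u_n\|\ge(1-\lambda_t\mathcal L)\|\nabla F_n(\boldsymbol\theta(t))\|$. As the signs sum to zero, $\frac1N\sum_n\|\mathbf u_n\|^2\ge(1-\mathcal O(r))\zeta'^2$ at every query. With $p_t=\alpha_t^2\lambda_t^2$, constraint (1) gives

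$$\frac1T\sum_t\mathbb Ep_t\le\bar p:=(1+\mathcal O(r))P/\zeta'^2.$$

*Information.* Fix $i\in\mathcal I$, on subcarrier $s$. If $|\theta^s(t)|>2r$, no local iterate meets the support of $f_i$, and the round carries no information about $w_i$.

Otherwise, differentiate the local recursion in $w_i$:

$$\dot{\boldsymbol\theta}_{k+1}^n=\big(\mathbf I-\eta_t\nabla^2F_n(\boldsymbol\theta_k^n)\big)\dot{\boldsymbol\theta}_k^n-\eta_t\pi_n\nabla f_i(\boldsymbol\theta_k^n),\qquad\dot{\boldsymbol\theta}_0^n=\mathbf 0.$$

This gives $\dot{\boldsymbol\theta}_k^n=\mathcal O(\lambda_t)$. Since $\nabla f_i$ is Lipschitz and $\bar\eta$ is small,

$$u_n^s=\varsigma_ng+\mathcal O(r),\qquad\dot u_n^s=\pi_n\,\iota\,\partial_if_i(\boldsymbol\theta(t))+\mathcal O(r),$$

where $\iota=1$ if $i$ is a real part and $\iota=\sqrt{-1}$ if it is an imaginary part.

Given the past and the CSI, $\mathbf y^s\sim\mathcal{CN}(\bar{\mathbf H}\mathbf u^s,\mathbf Z)$, where $\mathbf Z=\sum_n|u_n^s|^2\mathbf E_n+(\sigma_z^2/p_t)\mathbf I$. Therefore

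$$\dot{\mathbf Z}=2g\,\partial_if_i(\boldsymbol\theta(t))\operatorname{Re}(\iota)\sum_n\varsigma_n\pi_n\mathbf E_n+\sum_n\mathcal O(r)\mathbf E_n.$$

The first term is zero, because either $\operatorname{Re}\iota=0$ or the partners cancel. Since $\mathbf Z\succeq\frac{g^2}2\sum_n\mathbf E_n$, the second term of (18) is $\mathcal O(r^2)$, uniformly in $p_t$.

Averaged over the CSI, the first term of (18) is $2\sum_n|\dot u_n^s|^2\operatorname{tr}(\mathbf Z^{-1}\mathbf Q_n)\le(1+\mathcal O(r))d\mathcal J(p_t)$, where now

$$\mathcal J(p)=\sum_n\pi_n^2\operatorname{tr}\Big[\Big(\zeta'^2\sum_k\mathbf E_k+\frac{S\sigma_z^2}p\mathbf I\Big)^{-1}\mathbf Q_n\Big].$$

Diagonalizing $\sum_k\mathbf E_k$ shows that $\mathcal J$ is concave and nondecreasing. Jensen's inequality and (17) yield

$$\liminf_{T\to\infty}\mu'^2T\mathcal E_T\ge\frac{|\mathcal I|}{(1+\mathcal O(r))d\mathcal J(\bar p)+\mathcal O(r^2)}.$$

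Let $\bar\eta\to0$; the limit exists because $\mathcal E_T$ is monotone in $\bar\eta$. Then let $r\to0$, $\zeta'\to\zeta$ and $\mu'\to\mu$. By (19), the right-hand side tends to $|\mathcal I|V_0/d$, which proves both claims. ∎

## Appendix D: Proof of Theorem 3

*Part (i).* Let $F_n(\boldsymbol\theta)=\frac\mu2\|\boldsymbol\theta-\boldsymbol\theta^*\|^2+\langle\mathbf g_n,\boldsymbol\theta\rangle$, with $\boldsymbol\theta^*$ and all $\mathbf g_n$ supported on the first subcarrier and $\|\boldsymbol\theta^*\|=D$. Let $\mathbf g=\mathbf g^1$ be $\zeta$ times a uniformly random ordering of the $N$-th roots of unity. Its entries sum to zero, are centered, and have pairwise covariance $-\zeta^2/(N-1)$.

The matrix $\mathbf Y=(\mathbf v_n^H\mathbf h_k)_{n,k}$ has rank at most $LM$, and $\mathbb E\operatorname{tr}\mathbf Y=N$. Put $\mathbf Y_0=\mathbf Y-(\operatorname{tr}\mathbf Y/N)\mathbf I$, so that $N\mathbf v^H\mathbf H\mathbf g=\mathbf 1^T\mathbf Y_0\mathbf g$.

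By phase symmetry, each off-diagonal entry of $\mathbf Y_0$ is orthogonal to all other entries. The diagonal entries sum to zero, so they contribute $\zeta^2\frac N{N-1}\sum_k\mathbb E|(\mathbf Y_0)_{kk}|^2$ to the second moment. Using $|\operatorname{tr}\mathbf Y|^2\le LM\|\mathbf Y\|_F^2$, we obtain

$$\mathbb E|\mathbf v^H\mathbf H\mathbf g|^2\ge\frac{\zeta^2}{N^2}\mathbb E\Big[\|\mathbf Y\|_F^2-\frac{|\operatorname{tr}\mathbf Y|^2}N\Big]\ge\frac W{N^2}\mathbb E|\operatorname{tr}\mathbf Y|^2\ge W.$$

On these losses, the local steps only replace $\lambda_t$ by a deterministic number $\lambda_t'$. The error $e_t$ on the first subcarrier satisfies

$$e_{t+1}=(1-\mu\lambda_t'\mathbf v^H\mathbf H\mathbf 1)e_t-\lambda_t'\mathbf v^H\mathbf H\mathbf g-\lambda_t\mathbf v^H\mathbf z.$$

The mean $\mathbb E[e_t\mid\mathbf g]$ does not depend on $\mathbf g$, so $e_t$ is orthogonal to the entries of $\mathbf g$. The cross terms vanish, and

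$$\mathbb E|e_{t+1}|^2\ge(1-\mu\lambda_t')^2\mathbb E|e_t|^2+\lambda_t'^2W\ge\Big(\frac1{\mathbb E|e_t|^2}+\frac{\mu^2}W\Big)^{-1}.$$

The last step minimizes over $\lambda_t'$. Induction proves the bound on average over $\mathbf g$, and hence for some $\mathbf g$.

*Part (ii).* Let $F_n(\boldsymbol\theta)=\frac\mu2\|\boldsymbol\theta\|^2+\langle\mathbf w+\mathbf b_n,\boldsymbol\theta\rangle$, with exact gradients. Draw all real coordinates of $\mathbf w,\mathbf b_1,\dots,\mathbf b_N$ independently from the density used in (17), with $\varrho=\zeta/(2\sqrt d)$. Then $\boldsymbol\theta^*=-(\mathbf w+\frac1N\sum_n\mathbf b_n)/\mu$, and the problem belongs to $\mathcal P$.

Condition on all channels, estimation errors, noises and server randomness. Fix a real coordinate $i$ on subcarrier $s$, with $\iota$ as in Appendix C. Let $\boldsymbol\Pi$ be the projection onto the orthogonal complement of the common kernel of the $T$ channel matrices on that subcarrier. Put $X=\|\boldsymbol\Pi\mathbf 1\|^2$. By phase symmetry, $\mathbb EX=\mathbb E\operatorname{tr}\boldsymbol\Pi\le LMT$.

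Move $(w^s,\mathbf b^s)$ in the direction $\iota(1,-\boldsymbol\Pi\mathbf 1)$. Since $\mathbf 1-\boldsymbol\Pi\mathbf 1$ lies in every kernel, induction over the rounds shows that no received signal changes. Thus $\hat\theta_i$ stays fixed, while $\theta_i^*$ moves at speed $(1-X/N)/\mu$.

The derivative of the log-prior in this direction has second moment $(1+X)\pi^2/\varrho^2$. Integration by parts and Cauchy–Schwarz give the conditional bound

$$\mathbb E(\hat\theta_i-\theta_i^*)^2\ge\frac{\varrho^2(1-X/N)^2}{\pi^2\mu^2(1+X)}.$$

The right-hand side is convex and decreasing in $X\in[0,N]$. Its mean is therefore at least $\varrho^2/(8\pi^2\mu^2LMT)$. Summing over $i$ completes the proof. ∎

## Appendix E: Proof of Corollary 2

In a balanced network, $\mathbf Q_n=\mathbf D_n\mathbf R_n/(1+\delta)$, and

$$\sum_n\mathbf G_n=\frac{(1+\delta)N}{cLM}\mathbf I,\qquad\sum_n\mathbf E_n=\frac{\chi Nc}{(1+\delta)LM}\mathbf I.$$

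Substitution in (5) and (7) gives the formulas for $\rho$ and $V$. For $\sigma=0$, the matrix $\mathbf K$ is a deterministic multiple of $\mathbf I$, so (8) reduces to MRC. This proves the last claim, and shows that $V_0\ge\chi\zeta^2/(LM)$.

For $V_{\rm csi}$, let $x_1,\dots,x_m$ be the squared singular values of $\mathbf H$, with $m=\min\{N,LM\}$. Their sum has mean $Nc(1+\delta')$. Cauchy–Schwarz and Jensen's inequality give

$$V_{\rm csi}\ge\Big(\sum_nJ_n\Big)^{-1}=\Big(\mathbb E\sum_{i=1}^m\frac{x_i}{\sigma_\tau^2x_i+\nu}\Big)^{-1}\ge\frac{\sigma_\tau^2}m+\frac\nu{Nc(1+\delta')}.$$

Hence $V\le(2+\chi)V_{\rm csi}+V_0$, which implies (12). ∎
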